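# A Minimum Spanning Tree Law for the Price of Delay in Distributed $\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a delay-constrained linear controller can attain the centralized $\mathcal H_\infty$ cost. We consider stable discrete-time model matching problems that satisfy the usual rank conditions and whose centralized cost exceeds the noncausal cost. Perturb such a plant by a finite impulse response shift of its Youla parameter. We prove that the shifts for which delay costs nothing have codimension at least $\tau$, the weight of a minimum spanning tree of the sensor-to-actuator delays. Equality holds for an open dense set of these plants. A chain of $n$ scalar players with unit delays has $\tau=n-1$, while the corresponding $\mathcal H_2$ count is $(n^3-n)/3$. We also give an explicit lower bound on the loss due to delay, which is tight up to a constant on a nonempty open set of plants. Finally, for a weakly and positively coupled output feedback chain with nominal pole in $(1/\sqrt2,1)$, we show that delay is free exactly when the couplings are symmetric.

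## I. Introduction

Quadratic invariance (QI) [2] turns controller design under communication delays into convex model matching. One can then ask how much the delays cost, and when they cost nothing.

In the $\mathcal H_2$ case the loss is the value of a quadratic program [3]. It can be bounded by duality [4], and is known explicitly for some architectures [5]. Since the centralized optimum is unique, delay is free only if that one controller obeys every constraint. Conditions for such coincidences in the linear quadratic regulator are studied in [6].

The $\mathcal H_\infty$ case differs because the centralized optimum is generally not unique. Matni [1] reduced the delay-constrained problem to a linear matrix inequality (LMI) in a finite impulse response (FIR) filter, and applied it to a three-player chain. With full information, the distributed and centralized costs unexpectedly agreed at $.9772$. With output feedback the reported costs were $1.515$ and $1.502$. Lidström and Rantzer [7], and Bergeling, Pates and Rantzer [8], later found classes of plants for which a sparse controller attains the centralized cost. In those classes a single frequency certifies optimality.

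This paper determines how far such agreement extends to the other regime, in which causality sets the centralized cost. We call these plants *Hankel-limited*. Let $\tau$ be the minimum spanning tree weight of the delays.

- For every Hankel-limited plant, free delay imposes at least $\tau$ independent equations on FIR shifts of the plant. Generically it imposes exactly $\tau$ (Theorem 1).
- The centralized solution determines $\tau$ numbers that bound the loss from below (Theorem 2). On a nonempty open set of plants, the loss is comparable to the sum of their squares (Theorem 3).
- In a weakly coupled version of the output feedback example of [1], the equations become explicit. On a chain they say that the state matrix is symmetric (Theorem 4).

The tools are classical. We use the reduction to a Nehari problem [9], [1], the Schmidt pair argument of Adamjan, Arov and Krein [10], and a weak form of the descriptions of optimal approximants by Glover [11] and by Peller and Young [12]. Spanning trees enter through a rank count familiar from rank-one matrix completion [13]. We are not aware of an earlier connection between these facts and the cost of delay.

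Two limitations should be noted. The equations are necessary in general, but we prove them sufficient only locally. Also, Theorem 4 concerns small coupling and does not evaluate the particular instance in [1].

Section II formulates the problem and Section III reviews the centralized solution. Section IV contains the main results, Section V treats the example, and Section VI concludes. The Appendix proves continuity and genericity statements.

## II. Problem Formulation

### A. Notation and Operator Theoretic Preliminaries

- We write $\lambda=1/z$. Transfer matrices are functions on $|\lambda|=1$ with real Fourier coefficients, and $[F]_t$ is the coefficient of $\lambda^t$.
- $\mathcal H_2$ and $\mathcal H_\infty$ are the causal subspaces of $\mathcal L_2$ and $\mathcal L_\infty$, and $(F)_+$ is the causal part of $F$. The prefix $\mathcal R$ means rational. A *unit* is a matrix $M$ with $M,M^{-1}\in\mathcal{RH}_\infty$.
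- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\sigma_2$ the second singular value (zero for a row or column). $F^*$ is the pointwise adjoint, and $\operatorname{Herm}F=(F+F^*)/2$.
- $\Gamma_R:\mathcal H_2\to\mathcal H_2^\perp$ is the Hankel operator $v\mapsto Rv-(Rv)_+$. Nehari's theorem [10] states that $\min_{H\in\mathcal H_\infty}\|R+H\|_\infty=\|\Gamma_R\|$ for $R\in\mathcal L_\infty$. For rational $R$, the operator has finite rank and rational Schmidt pairs.
- Neighborhoods of plants refer to the norm $\|F\|_\diamond=\sum_t(1+|t|)\|[F]_t\|$. Small changes of a stable realization are small in this norm.

### B. The model matching problem subject to delay

A *plant* is a triple $T_1,T_2,T_3\in\mathcal{RH}_\infty$ such that $T_2$ has full column rank $p$ and $T_3$ has full row rank $q$ everywhere on the circle. The assumptions of [1] imply these conditions; we do not impose its further normalizations. The cost of $Q$ is
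$$J(Q)=\|T_1+T_2QT_3\|_\infty .$$

Scalar actuator $i$ receives scalar sensor $j$ after $d_{ij}$ steps. We assume that $\min d_{ij}=0$ and that $N=\max d_{ij}$ is finite and positive. Let $\mathcal X_N$ be the real $p\times q$ polynomial matrices of degree less than $N$, and set
$$\mathcal S=\{Q\in\mathcal H_\infty:[Q_{ij}]_t=0\text{ for }t<d_{ij}\},\qquad \mathcal Y=\mathcal S\cap\mathcal X_N .$$
Thus $\mathcal S=\mathcal Y\oplus\lambda^N\mathcal H_\infty$. For a stable system satisfying QI, minimizing $J$ over $\mathcal S$ is the distributed control problem [1], [2]. Define
$$\gamma_d=\min_{\mathcal S}J,\qquad \gamma_c=\min_{\mathcal H_\infty}J,\qquad \gamma_0=\max_{|\lambda|=1}\ \min_{Q\in\mathbb C^{p\times q}}\|T_1(\lambda)+T_2(\lambda)QT_3(\lambda)\| .$$

The rank conditions bound the sublevel sets, locally uniformly in the plant. Hence the minima are attained by weak-* compactness, and the three values are continuous in the plant. Taking Fejér means of $Q$ shows that restricting to rational $Q$ does not change the infima.

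**Definition 1.** The plant is *Hankel-limited* if $\gamma_c>\gamma_0$. Delay is *free* if $\gamma_d=\gamma_c$. A parameter $Q\in\mathcal H_\infty$ is *optimal* if $J(Q)=\gamma_c$.

**Definition 2.** Give the complete bipartite graph on actuators and sensors the edge weights $d_{ij}$. Let $\tau$ be the weight of a minimum spanning tree. Let $\mathcal G_t$ be the spanning subgraph of edges with $d_{ij}\le t$, and let $c_t$ be its number of components.

Kruskal's algorithm uses exactly $c_t-1$ edges of weight greater than $t$. This gives the known identity (see [14])
$$\tau=\sum_{t=0}^{N-1}(c_t-1).\tag{1}$$

**Example 1.** A chain of $n$ scalar players with $d_{ij}=|i-j|$ has $\tau=n-1$ and $\sum d_{ij}=(n^3-n)/3$.

For $X\in\mathcal X_N$, the *shift* of the plant by $X$ is $(T_1+T_2XT_3,\,T_2,\,T_3)$. A shift preserves $\gamma_c$ and $\gamma_0$. It also preserves QI, since the map from controls to measurements is unchanged. Let
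$$\mathcal F=\{X\in\mathcal X_N:\text{delay is free for the shift by }X\}.$$

**Problem 1.** Find the codimension of the affine hull of $\mathcal F$, and bound $\gamma_d-\gamma_c$ from below.

## III. A Review of the Centralized Optimum

Fix a Hankel-limited plant. Following [9], [1], define the following factors, in which $U_o,Y_o,V_{co},Z_{co}$ are units.

1. $T_2=U_iU_o$ with $U_i^*U_i=I$, and $Y=(I-U_iU_i^*)T_1$.
2. $Y_o^*Y_o=\gamma_c^2I-Y^*Y$.
3. $T_3Y_o^{-1}=V_{co}V_{ci}$ with $V_{ci}V_{ci}^*=I$, and $Z=U_i^*T_1Y_o^{-1}(I-V_{ci}^*V_{ci})$.
4. $Z_{co}Z_{co}^*=I-ZZ^*$.

They exist because $\gamma_c>\gamma_0$ implies $\|Y\|_\infty<\gamma_c$ and $\|Z\|_\infty<1$. Put
$$R=Z_{co}^{-1}U_i^*T_1Y_o^{-1}V_{ci}^*,\quad M=Z_{co}^{-1}U_o,\quad L=V_{co},\quad E_Q=R+MQL .$$
The reduction states that, at each frequency and for every complex matrix $Q$,
$$\|T_1+T_2QT_3\|\le\gamma_c\iff\|E_Q\|\le1.\tag{2}$$
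A shift by $X$ leaves $M$ and $L$ unchanged and adds $MXL$ to $R$. In particular, it does not change $\Gamma_R$.

**Lemma 1.** We have $\|\Gamma_R\|=1$. For $Q\in\mathcal H_\infty$ and $\mu=\|E_Q\|_\infty$,
$$\tfrac12(\gamma_c-\gamma_0)(\mu-1)\le J(Q)-\gamma_c\le2\gamma_c(\mu-1).\tag{3}$$

*Proof.* At a fixed frequency, choose $Q^0$ with closed loop norm at most $\gamma_0$, and $Q^1$ with $E_{Q^1}=0$. Both satisfy the two inequalities in (2).

Suppose $\mu<1$, and put $s=(1-\mu)/2$. Then $(1+s)Q-sQ^0$ also satisfies them. Convexity gives $J(Q)\le(\gamma_c+s\gamma_0)/(1+s)<\gamma_c$, which is impossible. So $\mu\ge1$, with equality for optimal $Q$. Nehari's theorem gives $\|\Gamma_R\|=1$.

Next put $s=(J(Q)-\gamma_c)/(\gamma_c-\gamma_0)$. Then $(Q+sQ^0)/(1+s)$ satisfies the inequalities in (2), so $\mu\le1+2s$. Finally, $Q^1+(Q-Q^1)/\mu$ satisfies them, so $J(Q)\le(2\mu-1)\gamma_c$. ∎

Fix a Schmidt pair $\Gamma_Rv=w$, $\Gamma_R^*w=v$ with $\|v\|_2=\|w\|_2=1$. Define the nonzero stable rational vectors
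$$\tilde w=\lambda^{-1}\bar w,\qquad \alpha=M^\top\tilde w,\qquad\beta=Lv .$$
The entries of $\alpha$ are indexed by actuators and those of $\beta$ by sensors. Note that $w^*M=\lambda\alpha^\top$.

**Lemma 2.** We have $|v|=|w|$ on the circle. Every optimal $Q_\star$ satisfies $E_{Q_\star}v=w$ and $E_{Q_\star}^*w=v$, or equivalently
$$Q_\star\beta=-M^{-1}(Rv)_+,\qquad\alpha^\top Q_\star=-(\tilde w^\top R)_+L^{-1}.\tag{4}$$
For every $Q\in\mathcal H_\infty$,
$$\max\big\{\|M(Q-Q_\star)\beta\|_2^2,\ \|\alpha^\top(Q-Q_\star)L\|_2^2\big\}\le\|E_Q\|_\infty^2-1.\tag{5}$$

*Proof.* Since $\Gamma_{E_Q}=\Gamma_R$, we have $E_Qv-w\in\mathcal H_2$ and $E_Q^*w-v\in\mathcal H_2^\perp$. By Pythagoras, each has squared norm at most $\|E_Q\|_\infty^2-1$. Both therefore vanish for $Q_\star$, which gives (4). Since $E_{Q_\star}$ is a contraction, it also gives $|v|=|w|$. Subtracting the identities for $Q_\star$ gives (5). ∎

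Call an optimal $Q$ *strict* if $\operatorname{ess\,sup}\sigma_2(E_Q)<1$. Any $Q\in\mathcal H_\infty$ that satisfies (4) and this bound is optimal. Indeed, (4) makes $1$ a singular value of $E_Q$ almost everywhere, and it must then be the largest.

**Lemma 3.** Suppose that $1$ is a simple singular value of $\Gamma_R$. Then:

1. there are a row $\ell$ and a column $m$ over $\mathcal{RH}_\infty$ with $\ell\beta=\alpha^\top m=1$;
2. a strict optimal parameter exists.

*Proof.* 1) Suppose $v(\lambda_0)=0$ with $|\lambda_0|\le1$. Allowing complex coefficients, $E_{Q_\star}$ maps $v/(\lambda-\lambda_0)\in\mathcal H_2$ to $w/(\lambda-\lambda_0)\in\mathcal H_2^\perp$, which has the same norm. This contradicts simplicity. The transposed argument applies to $\tilde w$. So neither $\alpha$ nor $\beta$ vanishes in the closed disc, and Bézout's identity gives $\ell$ and $m$.

2) Let $\sigma<1$ be the second singular value of $\Gamma_R$. Put
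$$s=\frac{1-\sigma}{1+\sigma},\qquad\Theta=\frac{wv^*}{|v|^2},\qquad R'=(1+s)R-s\Theta .$$
Since $\Theta v=w$ and $\Theta^*w=v$, the pair $(v,w)$ is a Schmidt pair of $\Gamma_{R'}$ with value $1$. On $v^\perp$ this operator has norm at most $(1+s)\sigma+s=1$. Hence $\|R'+H\|_\infty\le1$ for some $H\in\mathcal H_\infty$.

As in Lemma 2, $R'+H=\Theta+F$ with $Fv=0$, $F^*w=0$ and $\|F\|_\infty\le1$. Then $R+H/(1+s)=\Theta+F/(1+s)$, so $M^{-1}HL^{-1}/(1+s)$ is strict. ∎

**Definition 3.** A Hankel-limited plant is *regular* if $1$ is a simple singular value of $\Gamma_R$ and no entry of $\alpha(0)$ or $\beta(0)$ is zero.

Regular plants exist for all $p,q$. For instance, take $T_1=\mathbf 1\mathbf 1^\top/\sqrt{pq}$, $T_2=\lambda I$ and $T_3=I$. The Appendix shows that they are open and dense among Hankel-limited plants.

## IV. The Price of Delay

### A. The number of constraints

**Theorem 1.** For every Hankel-limited plant, $\mathcal F$ is nonempty and convex, and its affine hull has codimension at least $\tau$ in $\mathcal X_N$. For every regular plant the codimension is exactly $\tau$.

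**Remark 1.** The $\mathcal H_2$ optimum is unique, so the $\mathcal H_2$ analogue of $\mathcal F$ is a translate of $\mathcal Y$. Its codimension is $\sum d_{ij}$, the weight of all the edges.

**Remark 2.** The hypothesis $\gamma_c>\gamma_0$ is needed. If the closed loop is $\operatorname{diag}(1,Q)$, then $\mathcal F$ contains a neighborhood of zero.

We first need a rank count. Below, $\equiv$ denotes equality modulo $\lambda^N$.

**Lemma 4.** Let $\alpha,\beta$ be stable vectors with $\alpha(0)\ne0$ and $\beta(0)\ne0$. For $\Delta\in\mathcal X_N$, let $\Phi(\Delta)$ be $(\Delta\beta,\alpha^\top\Delta)$ modulo $\lambda^N$. Then $\ker\Phi+\mathcal Y$ has codimension at least $\tau$. Equality holds if no entry of $\alpha(0)$ or $\beta(0)$ is zero.

*Proof.* The codimension is $\dim\Phi(\mathcal X_N)-\dim\Phi(\mathcal Y)$. Invertible changes of basis modulo $\lambda^N$ take $\alpha$ and $\beta$ to first coordinate vectors. The kernel then consists of the matrices whose first row and column vanish. Hence $\dim\Phi(\mathcal X_N)=N(p+q-1)$.

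Suppose that no entry of $\alpha(0)$ or $\beta(0)$ is zero. The substitution
$$f_{ij}\equiv\alpha_i\Delta_{ij}\beta_j\tag{6}$$
is a linear bijection of $\mathcal X_N$ that preserves $\mathcal Y$. Multiply entry $i$ of $\Delta\beta$ by $\alpha_i$, and entry $j$ of $\alpha^\top\Delta$ by $\beta_j$. These operations are invertible, and they turn $\Phi$ into the map from $f$ to its row and column sums.

On the $t$-th coefficient of $\mathcal Y$, this map is the incidence matrix of the bipartite graph $\mathcal G_t$. Its rank is $p+q-c_t$. Thus
$$\dim\Phi(\mathcal Y)=\sum_{t<N}(p+q-c_t),$$
and the codimension is $\tau$ by (1).

Every other pair $\alpha,\beta$ is a limit of such pairs. Rank cannot increase in a limit, so $\dim\Phi(\mathcal Y)$ is always at most this sum. ∎

We can now prove Theorem 1.

*Proof.* Let $\mathcal O_N\subset\mathcal X_N$ consist of the truncations of optimal parameters. We have $X\in\mathcal F$ exactly when $X+Q$ is optimal for some $Q\in\mathcal S$. Hence $\mathcal F=\mathcal O_N+\mathcal Y$, which is nonempty and convex.

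By (4), the difference $\Delta$ of two optimal parameters satisfies $\Delta\beta=0$ and $\alpha^\top\Delta=0$. These equations persist after dividing $\alpha$ and $\beta$ by powers of $\lambda$ so that neither vanishes at $0$. Thus $\mathcal F$ lies in a translate of $\ker\Phi+\mathcal Y$, and Lemma 4 gives the lower bound.

For a regular plant, take a strict optimal $Q^\circ$ from Lemma 3. Given $\Delta\in\ker\Phi$, put
$$\Delta'=(I-m\alpha^\top)\Delta(I-\beta\ell).\tag{7}$$
Then $\Delta'\equiv\Delta$, while $\Delta'\beta=0$ and $\alpha^\top\Delta'=0$ hold exactly. For small $\Delta$, the parameter $Q^\circ+\Delta'$ satisfies (4) and the strict bound on $\sigma_2$, so it is optimal. The affine hull of $\mathcal F$ is therefore a full translate of $\ker\Phi+\mathcal Y$. ∎

### B. An explicit lower bound

The constraints can be read as conservation laws. Given $Q$, let the edge from sensor $j$ to actuator $i$ carry the flow $\alpha_iQ_{ij}\beta_j$. Let $\mathcal C$ be a component of $\mathcal G_t$, and let $\Pi_{\mathcal C}^a,\Pi_{\mathcal C}^s$ be the coordinate projections onto its actuators and sensors. The net flow into $\mathcal C$ at time $t$ is
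$$\varphi_{t,\mathcal C}(Q)=\big[\alpha^\top(\Pi_{\mathcal C}^aQ-Q\Pi_{\mathcal C}^s)\beta\big]_t .$$

For each $t$ these numbers sum to zero, so we omit one component. By (1), the rest form a vector $\varphi(Q)\in\mathbb R^\tau$. It has two properties.

- It vanishes on $\mathcal S$, because each edge leaving a component of $\mathcal G_t$ has delay greater than $t$.
- It depends only on $Q\beta$ and $\alpha^\top Q$. By (4), it takes one value $\varphi^\star$ on all optimal parameters.

We call $\varphi^\star$ the *imbalance*.

**Theorem 2.** For a Hankel-limited plant, let $\mathcal C$ be a component of $\mathcal G_t$, and put
$$\kappa=\|\alpha^\top\Pi^a_{\mathcal C}M^{-1}\|_2+\|L^{-1}\Pi^s_{\mathcal C}\beta\|_2 .$$
If $\varphi^\star_{t,\mathcal C}\neq0$, then $\kappa>0$ and
$$\gamma_d-\gamma_c\ \ge\ \frac{\gamma_c-\gamma_0}{2}\left(\sqrt{1+(\varphi^\star_{t,\mathcal C}/\kappa)^2}-1\right).\tag{8}$$

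*Proof.* Let $Q\in\mathcal S$ attain $\gamma_d$, and put $\Delta=Q_\star-Q$. Since $\varphi(Q)=0$,
$$\varphi^\star_{t,\mathcal C}=\big[(\alpha^\top\Pi^a_{\mathcal C}M^{-1})(M\Delta\beta)-(\alpha^\top\Delta L)(L^{-1}\Pi^s_{\mathcal C}\beta)\big]_t .$$
Cauchy–Schwarz and (5) give $|\varphi^\star_{t,\mathcal C}|\le\kappa(\|E_Q\|_\infty^2-1)^{1/2}$. Now apply (3). ∎

The bound can be evaluated without solving the distributed problem:

1. Compute $\gamma_0$, $\gamma_c$, the factors $R,M,L$, and a Schmidt pair.
2. Form $\alpha$, $\beta$ and the right-hand sides of (4).
3. List the components of the graphs $\mathcal G_t$ and evaluate (8).

### C. Sharpness

**Theorem 3.** Suppose that a regular plant has a strict optimal parameter $Q_0\in\mathcal S$. Then there are constants $c,C>0$ such that every plant in a neighborhood of it is regular and satisfies
$$c\,|\varphi^\star|^2\le\gamma_d-\gamma_c\le C\,|\varphi^\star|^2 .$$
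Every regular plant has a shift that satisfies the hypothesis.

On this neighborhood the imbalance is thus the only obstruction to free delay. The proof uses a rerouting lemma.

**Lemma 5.** For a regular plant there is a constant $C$ with the following properties.

1. For each $\phi\in\mathbb R^\tau$ there is $X\in\mathcal{RH}_\infty$ with $\varphi(X)=\phi$, $\alpha^\top X\beta=0$ and $\|X\|_\infty\le C|\phi|$.
2. For each $\Delta\in\mathcal H_\infty$ with $\varphi(\Delta)=0$ there is $\Delta'\in\mathcal{RH}_\infty$ with $\Delta-\Delta'\in\mathcal S$, $\Delta'\beta=0$, $\alpha^\top\Delta'=0$ and $\|\Delta'\|_\infty\le C\|\Delta\|_\infty$.

The constant depends only on the delays and on upper bounds for $1/|\alpha_i(0)|$, $1/|\beta_j(0)|$ and the $\mathcal H_\infty$ norms of $\alpha,\beta,\ell,m$.

*Proof.* On a connected graph, any vertex inflows with sum zero are realized by a signed flow on a spanning tree. The flow depends linearly on the inflows.

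1) For each $t<N$, choose a flow $[f]_t$ on the complete bipartite graph with the prescribed net flows into the components of $\mathcal G_t$. Adjust it on one edge of zero delay so that its entries sum to zero. That edge lies inside a component, so the net flows are unchanged.

Let $\tilde X\in\mathcal X_N$ correspond to $f$ under (6). Then $\varphi(\tilde X)=\phi$ and $\alpha^\top\tilde X\beta\equiv0$. Take $X=\tilde X-m(\alpha^\top\tilde X\beta)\ell$.

2) Define $f$ from $\Delta$ by (6). The vertex inflows of $[f]_t$ sum to zero on each component of $\mathcal G_t$. They are therefore realized by a flow $[f']_t$ supported on $\mathcal G_t$. Then $f'\in\mathcal Y$, and $f-f'$ has zero row and column sums.

The matrix $\tilde\Delta$ corresponding to $f-f'$ under (6) lies in $\ker\Phi$, and $\Delta-\tilde\Delta\in\mathcal S$. Apply (7) to $\tilde\Delta$.

All steps are linear and bounded in terms of the stated quantities. ∎

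We can now prove Theorem 3.

*Proof.* Let the plant tend to the given one. By Appendix A it is eventually regular, and $R,M^{\pm1},L^{\pm1},v,w$ converge uniformly. If $\ell_0,m_0$ belong to the given plant, we may take $\ell=\ell_0/(\ell_0\beta)$ and $m=m_0/(\alpha^\top m_0)$. The constants in Theorem 2 and Lemma 5 are therefore uniform, and $\varphi^\star$ is bounded. The lower bound follows from (8).

For the upper bound, let $Q_\star$ be optimal for the perturbed plant, and put $D=Q_0-Q_\star$. Both
$$D\beta=M^{-1}(E_{Q_0}v-w)\quad\text{and}\quad\alpha^\top D=\lambda^{-1}(w^*E_{Q_0}-v^*)L^{-1}$$
tend to zero uniformly. Hence
$$Q_1=Q_\star+(I-m\alpha^\top)D(I-\beta\ell)$$
satisfies (4) and tends to $Q_0$. In particular, $\varphi^\star=\varphi(Q_1-Q_0)\to0$.

Take $X$ from Lemma 5 with $\varphi(X)=\varphi^\star$. Apply the second part of that lemma to $\Delta=Q_1-Q_0-X$. Then $Q_2=Q_1-\Delta'$ satisfies (4) and tends to $Q_0$, and
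$$Q:=Q_2-X=Q_0+\Delta-\Delta'\in\mathcal S .$$

At each frequency, use orthonormal bases that begin with $v/|v|$ and $w/|w|$. In these bases $E_{Q_2}=\operatorname{diag}(1,F)$. Strictness of $Q_0$ gives $\|F\|\le s$ for a fixed $s<1$. The upper left entry of $MXL$ is $\lambda\alpha^\top X\beta/|v|^2=0$. With $\delta=\|MXL\|_\infty=O(|\varphi^\star|)$, we obtain
$$\|E_Q\|_\infty\le\left\|\begin{bmatrix}1&\delta\\ \delta&s+\delta\end{bmatrix}\right\|\le1+\frac{\delta^2}{1-s-\delta}.$$
The upper bound now follows from (3).

For the last claim, shift a regular plant by the truncation $X^\circ$ of a strict optimal $Q^\circ$. The shifted plant is regular, and $Q^\circ-X^\circ\in\mathcal S$ is strict and optimal for it. ∎

**Corollary 1.** If the instantaneous links do not connect all sensors and actuators, then $\gamma_d>\gamma_c$ on an open dense subset of the Hankel-limited plants. If they do, then delay is free on a nonempty open set of Hankel-limited plants.

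*Proof.* In the first case $\tau>0$. Theorem 1 gives density, and continuity gives openness. In the second case $\tau=0$, and Theorem 3 applies with no imbalance. ∎

## V. Example

We return to the system used in [1], with a general stable $n\times n$ matrix $A$:
$$x(t+1)=Ax(t)+w_1(t)+u(t).$$
The regulated output is $(x,u)$. The delay $d_{ij}$ is the distance in a connected graph on the $n\ge2$ players, so $\tau=n-1$. Put $G=\lambda(I-\lambda A)^{-1}$.

### A. Full information

If $w_1$ is measured, then $T_1=[G;0]$, $T_2=[G;I]$ and $T_3=I$. Let $k=\|G\|_\infty^2/(1+\|G\|_\infty^2)$. Since $Y^*Y=G^*G(I+G^*G)^{-1}$, we have $\gamma_0^2\ge k$. The decentralized parameter $Q=-kI$ gives
$$J(Q)^2=(1-k)^2\|G\|_\infty^2+k^2=k .$$
So $\gamma_d=\gamma_c=\gamma_0=\sqrt k$ for every stable $A$. For the matrix in [1], $\|G\|_\infty=1/(.5-.2\sqrt2)$ and $\sqrt k\approx.9772$. The agreement observed there thus comes from a plant that is not Hankel-limited.

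### B. Output feedback

Now let $y=x+w_2$, so that $T_1=\operatorname{diag}(G,0)$, $T_2=[G;I]$ and $T_3=[G,\ I]$. Take
$$A=aI+\varepsilon W,\qquad0<a<1.$$
Assume that $W_{ij}>0$ when $d_{ij}=1$ and $W_{ij}=0$ when $d_{ij}\ge2$. Normalize the diagonal so that the largest eigenvalue of $W+W^\top$ is zero. By Perron–Frobenius, the kernel of $W+W^\top$ is spanned by a positive unit vector $\psi$. Let $\nu$ be the smallest positive eigenvalue of $-(W+W^\top)$.

**Theorem 4.** Fix $a$ and $W$ as above.

1. If $(W-W^\top)\psi\ne0$ or $a<1/\sqrt2$, there is $c>0$ such that $\gamma_d-\gamma_c\ge c\varepsilon$ for all small $\varepsilon>0$.
2. For $a>1/\sqrt2$ there is $c_a>0$, depending only on $a$, with the following property. If $(W-W^\top)\psi=0$ and $\|W-W^\top\|\le c_a\nu$, then $\gamma_d=\gamma_c>\gamma_0$ for all small $\varepsilon>0$.

In particular, on a tree with $a>1/\sqrt2$, delay is free for all small $\varepsilon>0$ if and only if $W=W^\top$.

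Since $(W-W^\top)\psi$ is orthogonal to $\psi$, its vanishing amounts to $n-1=\tau$ equations. The players are identical at $\varepsilon=0$, so we argue directly instead of using Theorem 3.

We first solve the scalar problem. Put $g=\lambda/(1-a\lambda)$ and $\theta=(g,1)^\top$. Its closed loops are $\operatorname{diag}(g,0)+Q\theta\theta^\top$. Let $r\in(0,1)$ be the unique root of $a(1-ar)(1-r^2)=r$, and set
$$\gamma=\frac1{1-ar},\qquad\chi=\sum_{t\in\mathbb Z}r^{|t|}\lambda^t,\qquad b=\frac{1-ar^2\lambda}{(1-a\lambda)(1-r\lambda)},\qquad\rho_s=[\chi^2]_s .$$
Note that $\gamma>1$, that $\chi>0$ on the circle, and that $b$ is a unit with $b(0)=1$.

**Lemma 6.** There are a scalar $Q_a\in\mathcal{RH}_\infty$, with closed loop $\mathcal T_a$, and nowhere vanishing $\omega,\zeta\in\mathcal{RL}_\infty$ with $|\omega|=|\zeta|$, such that
$$\mathcal T_a\omega=\gamma\zeta,\qquad\mathcal T_a^*\zeta=\gamma\omega,\qquad\sigma_2(\mathcal T_a)<1,$$
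$$\theta^\top\omega=b,\qquad\zeta^*\theta=\lambda b,\qquad\zeta^*\mathcal T_ae_1e_1^\top\mathcal T_a\omega=\lambda\chi^2.\tag{9}$$
The optimal scalar cost is $\gamma$. Moreover, $\rho_0>\rho_2$, and $2\rho_1-\rho_0-\rho_2$ has the sign of $a-1/\sqrt2$.

*Proof.* Use $u=-ky$ with $k=\gamma r=a(1-r^2)$. The closed loop pole is $ar^2$. Substitution shows that
$$x(t)=r^{|t|},\quad w_1(t)=x(t+1)/\gamma,\quad w_2(t)=-x(t)\mathbf 1_{t<0},\quad u(t)=-\gamma r^{t+1}\mathbf 1_{t\ge0}$$
is a closed loop trajectory. It satisfies $(x,u)(t)=\gamma\,(w_1,w_2)(-1-t)$.

Let $\omega$ be the transform of $(w_1,w_2)$, and let $\zeta=\lambda^{-1}\bar\omega$. Then $\mathcal T_a\omega=\gamma\zeta$. Since $\mathcal T_a^\top=\mathcal T_a$, conjugation gives $\mathcal T_a^*\zeta=\gamma\omega$. The identity $\mathcal T_a(1,-g)^\top=(g,0)^\top$ gives $\sigma_2(\mathcal T_a)<1$, so $\|\mathcal T_a\|_\infty=\gamma$.

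The transform of $y$ is $1/(1-r\lambda)$. Hence $\theta^\top\omega=(1+kg)/(1-r\lambda)=b$. The rest of (9) follows from $\zeta^*=\lambda\omega^\top$ and $\omega_1=\lambda^{-1}\chi/\gamma$.

For stable $\Delta$, the function $\zeta^*\Delta\theta\theta^\top\omega=\lambda b^2\Delta$ has mean zero. So every scalar closed loop $\mathcal T$ has $\langle\zeta,\mathcal T\omega\rangle=\gamma\|\omega\|_2^2$, and $\gamma$ is optimal.

Summing geometric series gives $\rho_s=r^s\big(s+\frac{1+r^2}{1-r^2}\big)$ for $s\ge0$. Thus
$$\rho_0-\rho_2=1-r^2,\qquad2\rho_1-\rho_0-\rho_2=\frac{1-r}{1+r}\,(r^2+2r-1).$$
The last expression has the sign of $r-r_0$, where $r_0=\sqrt2-1$. The decreasing function $s\mapsto a(1-as)(1-s^2)-s$ has value $r_0\big(2a(1-ar_0)-1\big)$ at $r_0$. This value increases with $a\in(0,1)$ and vanishes at $a=1/\sqrt2$. ∎

We can now prove Theorem 4.

*Proof.* For a given controller, let $\mathcal T$ and $\mathcal T_0$ be the closed loops with state matrices $A$ and $aI$. Write its Youla parameter for $aI$ as $Q_aI+\Delta$, so that
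$$\mathcal T_0=\mathcal T_a\otimes I+\theta\theta^\top\otimes\Delta .$$
Power series obeying the delay pattern form an algebra containing $G$ and $gI$. So the controller obeys the pattern exactly when $\Delta$ does.

With $\hat W=\operatorname{diag}(W,0)$, we have $\mathcal T=\mathcal T_0+\varepsilon\mathcal T_0\hat W\mathcal T$. Suppose that either closed loop is stable with norm at most $2\gamma$, and that $\varepsilon$ is small. By the small gain theorem both are stable, and
$$\mathcal T=\mathcal T_0+\varepsilon\mathcal T_0\hat W\mathcal T_0+O(\varepsilon^2).\tag{10}$$

Take $\Delta=\varepsilon H$ with $H\in\mathcal{RH}_\infty$ fixed. The singular value $\gamma$ of $\mathcal T_a\otimes I$ is uniformly separated from the others. First-order perturbation theory and (9) give, uniformly on the circle,
$$\|\mathcal T(\lambda)\|=\gamma+\frac{\varepsilon}{|\omega|^2}\operatorname{eig}_{\max}\operatorname{Herm}\big(\lambda b^2H+\lambda\chi^2W\big)+O(\varepsilon^2).\tag{11}$$

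1) Since $b$ is a unit, an unconstrained $H$ can cancel every nonconstant Fourier coefficient of the Hermitian matrix in (11). What remains is $\rho_1\operatorname{Herm}W\preceq0$. Hence $\gamma_c\le\gamma+O(\varepsilon^2)$.

Suppose that the claimed gap fails. Then $\gamma_d\le\gamma+o(\varepsilon)$ along a sequence $\varepsilon\downarrow0$. Take controllers attaining $\gamma_d$, so that $\Delta\in\mathcal S$ and $\|\mathcal T_0\|_\infty\le\gamma+O(\varepsilon)$. For a constant vector $\xi$, the two terms in
$$\mathcal T_0(\omega\otimes\xi)=\gamma\,\zeta\otimes\xi+b\,\theta\otimes\Delta\xi$$
are orthogonal in $\mathcal L_2$ by (9). Therefore $\|\Delta\|_2=O(\sqrt\varepsilon)$.

Now take $\xi=\xi_0+\lambda\xi_1$ with $\xi_0,\xi_1\in\mathbb R^n$. Insert (10) into
$$\langle\zeta\otimes\xi,\mathcal T(\omega\otimes\xi)\rangle\le\gamma_d\|\omega\otimes\xi\|_2^2 .$$
Replacing $\mathcal T_0$ by $\mathcal T_a\otimes I$ in the term $\varepsilon\mathcal T_0\hat W\mathcal T_0$ causes an error $O(\varepsilon^{3/2})$. Using (9) and dividing by $\varepsilon$, we get
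$$\rho_1(\xi_0^\top W\xi_0+\xi_1^\top W\xi_1)+\xi_1^\top B\xi_0\le o(1)\,(|\xi_0|^2+|\xi_1|^2).\tag{12}$$
Here $B=D+\rho_0W+\rho_2W^\top$, and $D=\Delta(0)/\varepsilon$ is diagonal.

Taking $\xi_0=e_i$ and $\xi_1=\pm e_i$ shows that $D$ is bounded. Pass to a subsequential limit, for which the quadratic form in (12) is nonpositive. It vanishes at $(\psi,0)$ and $(0,\psi)$, so $B\psi=B^\top\psi=0$. Subtracting, and using $\rho_0\neq\rho_2$, gives $(W-W^\top)\psi=0$.

It follows that $W\psi=W^\top\psi=0$. Hence $D\psi=0$, and $D=0$ since $\psi$ is positive. Finally, take $\xi_1=-\xi_0$ with $\xi_0^\top W\xi_0<0$. This gives $2\rho_1\ge\rho_0+\rho_2$, that is, $a\ge1/\sqrt2$. Both alternatives in the hypothesis are contradicted.

2) By Lemma 6, $s=(\rho_0+\rho_2)/(2\rho_1)$ lies in $(0,1)$. The positive function $\pi=\rho_1\sum_ts^{|t|}\lambda^t$ has the same coefficients of orders $0,\pm1$ as $\operatorname{Re}(\lambda\chi^2)$. So there is $h\in\mathcal{RH}_\infty$ such that $f=\lambda\chi^2+\lambda^2h$ has real part $\pi$.

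Take $H=\lambda hb^{-2}W\in\mathcal S$ and $c_a=\min\pi/(2\|f\|_\infty)$. Since $W\psi=W^\top\psi=0$, the closed loop splits along $\psi$ and $\psi^\perp$. On $\psi$ it equals $\mathcal T_a$. On $\psi^\perp$, formula (11) applies with
$$\operatorname{Herm}(fW)=\tfrac{\pi}{2}(W+W^\top)+\tfrac{\mathrm i}2(\operatorname{Im}f)(W-W^\top)\preceq-\tfrac14\nu(\min\pi)I .$$
Hence $\gamma_d\le\gamma$ for small $\varepsilon$.

Compressing any centralized closed loop to $\psi$ gives a closed loop of the scalar problem, so $\gamma_c\ge\gamma$. The noncausal choice $Q=-G^*(I+GG^*)^{-1}$ has cost $\|G\|_\infty/(1+\|G\|_\infty^2)^{1/2}$, as a singular value decomposition of $G$ shows. Thus $\gamma_0<1<\gamma$.

For the last statement, $(W-W^\top)\psi=0$ says that the flow $\psi_i(W_{ij}-W_{ji})\psi_j$ is conserved at every player. On a tree such a flow is zero. ∎

## VI. Conclusion

When causality sets the centralized $\mathcal H_\infty$ cost, a delay-constrained controller can attain that cost only if certain flows, fixed by the centralized solution, are conserved. The number of these conservation laws is the weight of a minimum spanning tree of the delays. Violating them forces an explicit loss, and on an open set of plants they determine the loss up to constants. In particular, unless the instantaneous links already connect all sensors and actuators, no choice of FIR filter in the method of [1] recovers the centralized cost of a generic Hankel-limited plant.

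Three questions remain: the exact count when the top Hankel singular value is repeated, the threshold case $a=1/\sqrt2$ in Theorem 4, and the extension of that theorem to strong coupling.

## Appendix

### A. Continuity of the factors

The norm $\|\cdot\|_\diamond$ defines a decomposing Banach algebra. In it, the spectral factor of a positive definite function, normalized to be positive definite at $\lambda=0$, depends continuously on the function. This follows from the factorization of elements near the identity [15].

The four units in Section III are spectral or co-spectral factors, and $\gamma_c$ is continuous. Hence all the factors and the inverses of the units are continuous in $\|\cdot\|_\diamond$ near a Hankel-limited plant.

In particular, $\Gamma_R$ is norm continuous. The multiplicity of its top singular value therefore cannot increase locally. Where the multiplicity is constant, the Schmidt spaces vary continuously in $\mathcal L_2$. We also have $\|\Gamma_Rv\|_\infty\le\|R\|_\diamond\|v\|_2$, and the same bound holds for the adjoint. So the Schmidt pairs vary continuously in $\mathcal L_\infty$ as well. It follows that regularity is an open condition.

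### B. Density of regular plants

Suppose that the singular value $1$ has multiplicity $k\ge2$. We show that an arbitrarily small FIR perturbation of $T_1$ lowers $k$. Let $\mathcal T=T_1+T_2Q_\star T_3$. For each Schmidt pair $(v,w)$ with value $1$, put
$$e=(Z_{co}^*)^{-1}w,\qquad\omega=Y_o^{-1}(V_{ci}^*v+Z^*e),\qquad\zeta=U_ie+Y\omega .$$
The matrix $F=U_i^*\mathcal TY_o^{-1}=Z_{co}E_{Q_\star}V_{ci}+Z$ satisfies $F^*e=Y_o\omega$ and $FY_o\omega=e$. Consequently
$$\mathcal T\omega=\zeta,\qquad|\zeta|=\gamma_c|\omega|,\qquad T_3\omega=Lv,\qquad T_2^*\zeta=M^*w .$$

Define $\Lambda_v(T)=\langle\zeta,T\omega\rangle/(\gamma_c\|\omega\|_2^2)$. This functional is bounded by $\|T\|_\infty$, vanishes on $T_2\mathcal H_\infty T_3$, and equals $\gamma_c$ at $T_1$. It is therefore a subgradient of the convex function $T_1\mapsto\gamma_c$.

We claim that $\Lambda_v$ depends on $v$. If $\Lambda_v=\Lambda_{v'}$ on all FIR matrices, then
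$$\frac{\omega\zeta^*}{\|\zeta\|_2^2}-\frac{\omega'\zeta'^*}{\|\zeta'\|_2^2}\in\lambda\mathcal H_\infty .$$
Multiplying on the left by $\mathcal T$ gives a Hermitian element of $\lambda\mathcal H_\infty$, which must be zero. So if the claim failed, $\zeta\zeta^*/\|\zeta\|_2^2$ would be independent of $v$.

The map $v\mapsto\zeta$ is linear and injective, so its range contains orthonormal $\zeta_1,\zeta_2$. Comparing $\zeta_1$, $\zeta_2$ and $\zeta_1+\zeta_2$ would give $\zeta_2=c\zeta_1$ with $|c|=1$ and $\operatorname{Re}c=0$ on the circle. Then $c$ would be a real-rational function with $c^2=-1$, which is impossible.

Choose an FIR matrix $H$ and vectors $v,v'$ with $\Lambda_v(H)<\Lambda_{v'}(H)$. Suppose that $T_1+sH$ had multiplicity $k$ along a sequence $s\downarrow0$. By Appendix A, these plants would have subgradients $\Lambda_s$ with $\Lambda_s(H)\to\Lambda_v(H)$. Monotonicity of subgradients gives $\Lambda_s(H)\ge\Lambda_{v'}(H)$, a contradiction. So the multiplicity drops, and finitely many such perturbations make it one.

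Lemma 3 then gives $\alpha(0)\ne0$ and $\beta(0)\ne0$. Replacing $T_2,T_3$ by $T_2B,\,B'T_3$, with constant invertible $B,B'$, replaces $\alpha,\beta$ by $B^\top\alpha,\,B'\beta$. Almost every choice of $B,B'$ near the identity makes the plant regular. ∎
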